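# The optimal dimension-free efficiency of methods using $F$, $F'$ and $F''$ for operators with a Lipschitz third derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equations $F(x)=0$ in real Banach spaces, where $F$ has a Lipschitz third derivative and a simple zero. Each value of $F$, $F'$ or $F''$ counts as one evaluation. We construct a locally convergent method with memory that has R-order at least $6+\sqrt{29}$ and uses five evaluations per step. Its efficiency index $(6+\sqrt{29})^{1/5}=1.6265\ldots$ exceeds the index $4^{1/3}=1.5874\ldots$ of the fourth-order super-Halley method. We then prove that, under this smoothness assumption, no deterministic method using such evaluations can guarantee a larger index in $\ell^2$, whatever its memory and evaluation points.

**MSC:** 65J15; 65H10; 65Y20; 47J25

**Keywords:** nonlinear equations in Banach spaces; super-Halley method; efficiency index; methods with memory; optimal order

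## 1 Introduction

Many integral and differential equations can be written as

$$F(x)=0, \tag{1}$$

where $F$ maps an open convex subset $\Omega$ of a real Banach space $X$ into a real Banach space $Y$. Newton's method for (1) uses one value of $F$ and one of $F'$ per step and has order two [1]. The Halley, Chebyshev and super-Halley methods add a value of $F''$ at the same point and have order three.

Kou *et al.* [2] gained one more order by moving the point at which $F''$ is evaluated. With $\Gamma_n=F'(x_n)^{-1}$, their method is

$$x_{n+1}=x_n-\Big[I+\tfrac12K_n(I-K_n)^{-1}\Big]\Gamma_nF(x_n),\qquad K_n=\Gamma_nF''\big(x_n-\tfrac13\Gamma_nF(x_n)\big)\Gamma_nF(x_n). \tag{2}$$

Its semilocal convergence in Banach spaces was studied in [3, 4], and then by Zheng [5] under the conditions

(C1) $\|\Gamma_0F(x_0)\|\le\eta$,

(C2) $\|\Gamma_0F''(x_0)\|\le\gamma_2$,

(C3) $\|\Gamma_0F'''(x)\|\le\gamma_3$ for $x\in\Omega$,

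(C4) $\|\Gamma_0[F'''(x)-F'''(y)]\|\le\gamma_4\|x-y\|$ for $x,y\in\Omega$.

The purpose of (2) is to obtain more accuracy from the same number of evaluations. This is measured by the efficiency index, which is $p^{1/m}$ for a method of order $p$ with $m$ evaluations per step [6]. Method (2) and Jarratt's method [7, 8] have index $4^{1/3}$. The method with memory of King [9] and Werner [10] has index $(1+\sqrt2)^{1/2}$. We know of no earlier method based on values of $F$, $F'$ and $F''$ whose index exceeds $4^{1/3}$ in every Banach space.

For scalar equations, the limit was conjectured by Kung and Traub [11] and recently established by Colbrook.

**Theorem 1** ([12]) *A deterministic iteration without memory that uses at most $n$ values of a real function or its derivatives per step cannot have local order greater than $2^{n-1}$ at the simple zeros of all real analytic functions.*

Castro Marín [13] proved the same bound for systems, with values of $F$ and $F'$, by reduction to one variable. Earlier order bounds are due to Brent, Winograd and Wolfe [14] and, for operator equations, to Woźniakowski [15]. These results do not determine how much can be gained under (C1)–(C4) when the evaluations are placed freely and may be reused.

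In this paper we show that the best index valid in all Banach spaces is

$$\rho=(6+\sqrt{29})^{1/5}=1.62655\ldots.$$

The upper bound concerns deterministic methods that evaluate $F$, $F'$ and $F''$, and it is proved in $\ell^2$ for operators with a Lipschitz third derivative.

The optimal method combines two known ideas. One is the predicted midpoint of [9, 10]. The other, used by Brent [16] in one variable, is to shift a later node so as to cancel the error in an earlier one. The upper bound hides the solution in directions orthogonal to all previous queries, as in oracle complexity [17, 18]. A single hard operator is then built by perturbations that preserve earlier answers, as in [12, 14].

Section 2 presents the method and estimates one step. Section 3 bounds the progress of an arbitrary method. The main theorem is stated and proved in Section 4, and examples and conclusions follow.

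## 2 Analysis of convergence

Put

$$\lambda=6+\sqrt{29}=\rho^5,\qquad k=\frac{\sqrt{29}-3}{5}=0.47703\ldots,\qquad \tau=1-\frac1{\sqrt3},\qquad \sigma=2+\frac2{\sqrt3}.$$

Then

$$9+5k=\lambda,\qquad 4+3k=k\lambda. \tag{3}$$

The method keeps an approximation $x$ of the zero $x^*$ and an approximation $B$ of $F'(x^*)$. The first half of a step uses the same kinds of evaluation as (2), at different points:

$$\begin{aligned}
s_0&=-B^{-1}F(x), & y&=x+\tau s_0, & J&=F'(y),\\
s_1&=-J^{-1}F(x), & u&=x+s_1+\sigma(s_0-s_1), & H&=F''(u),\\
C&=J+H(s_1-\tau s_0), & z&=x+s_1-\tfrac12C^{-1}H(s_1,s_1-2\tau s_0).
\end{aligned} \tag{4}$$

The second half uses two more evaluations and reuses $H$:

$$\begin{aligned}
h_0&=-C^{-1}F(z),\qquad v=z+\tfrac12h_0,\qquad \tilde J=F'(v),\qquad h_1=-\tilde J^{-1}F(z),\\
x_+&=z+h_1-\tfrac12\tilde J^{-1}H(h_1-h_0,h_1),\qquad B_+=\tilde J+H(x_+-v).
\end{aligned} \tag{5}$$

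We call $x^*$ simple if $F'(x^*)$ has a bounded inverse. Write

$$\varepsilon(x,B)=\max\{\|x-x^*\|,\ \|B-F'(x^*)\|^{1/k}\}.$$

**Lemma 1** *Let $F'''$ be Lipschitz near a simple zero $x^*$. If $\varepsilon(x,B)$ is small enough, then (4)–(5) is well defined and $\varepsilon(x_+,B_+)\le c\,\varepsilon(x,B)^\lambda$. The threshold and $c$ depend only on the radius of the neighborhood, on $\|F'(x^*)^{-1}\|$, and on bounds for the first three derivatives and the Lipschitz constant.*

*Proof* Put $\varepsilon=\varepsilon(x,B)$, $\delta=\varepsilon^k$, $s=x^*-x$ and $\Delta=s_0-s$. Each operator that is inverted differs from $F'(x^*)$ by $O(\delta)$, so the inverses exist and are bounded. We have

$$\Delta=O(\varepsilon\delta),\qquad s_1-s=O(\varepsilon^2),\qquad u=x^*+\sigma\Delta+O(\varepsilon^2).$$

In particular, $H-F''(x^*)=O(\varepsilon\delta)$.

Let $\Phi$ be the quadratic map with $\Phi(x)=F(x)$, $\Phi'(y)=J$ and $\Phi''=H$, and let $y'=2u-y$. For $w=x^*+O(\varepsilon)$, Taylor expansion at $u$ gives

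$$F'(w)-\Phi'(w)=\tfrac12F'''(u)(w-y,w-y')+O(\varepsilon^3). \tag{6}$$

We integrate from $x$ to $x^*$. With $m=x+s/2$, this yields

$$\Phi(x^*)=-\tfrac12F'''(u)(s,y-m,y'-m)-\tfrac1{24}F'''(u)(s,s,s)+O(\varepsilon^4).$$

Put $\omega=\tau-\frac12$. Then

$$y-m=\omega s+\tau\Delta,\qquad y'-m=(1-\omega)s+(2\sigma-\tau)\Delta+O(\varepsilon^2).$$

The constants satisfy $\omega(1-\omega)=-\frac1{12}$ and $\omega(2\sigma-\tau)+\tau(1-\omega)=0$. The terms of degrees zero and one in $\Delta$ therefore cancel. Since $k<\frac12$, we get $\Phi(x^*)=O(\zeta)$, where $\zeta=\varepsilon^3\delta^2$.

The point $z$ is the Newton iterate for $\Phi$ from $x+s_1=x^*+O(\varepsilon^2)$, and $C=\Phi'(x+s_1)$. Hence $h=x^*-z=O(\zeta)$. By (6), $C-F'(x^*)=O(\varepsilon^2)$, so $h_0-h=O(\zeta\varepsilon^2)$. The midpoint rule gives

$$-F(z)=F'(z+h/2)h+O(\zeta^3)=\tilde Jh+\tfrac12F''(x^*)(h-h_0,h)+O(\zeta^3).$$

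Consequently,

$$h_1-h=\tfrac12\tilde J^{-1}F''(x^*)(h-h_0,h)+O(\zeta^3)=O(\zeta^2\varepsilon^2).$$

Substituting in (5), we obtain

$$x_+-x^*=O(\varepsilon\delta\cdot\zeta^2\varepsilon^2+\zeta^3)=O(\varepsilon^9\delta^5),\qquad B_+-F'(x^*)=O(\varepsilon\delta\zeta+\zeta^2)=O(\varepsilon^4\delta^3).$$

The lemma follows from (3). □

## 3 Analysis of arbitrary methods

In this section $\Omega$ is the open unit ball of real $\ell^2$. A *query* is a pair $(z,j)$ with $z\in\Omega$ and $j\in\{0,1,2\}$. Its answer is $F^{(j)}(z)$, and we call $z$ an $F$-point, $F'$-point or $F''$-point accordingly. A *method* chooses each query as an arbitrary function of the earlier answers. After the $n$th answer it returns an approximation $\xi_n$, which also depends only on the answers.

Fix the number of queries, a sequence $\varepsilon\to0$, and one method for each $\varepsilon$. All limits and $O$-symbols refer to this sequence. We pass to subsequences finitely many times, so that the orders of the queries do not depend on $\varepsilon$ and every real quantity considered has a limit in $[-\infty,\infty]$.

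We build the operator while the method runs. At each moment the operator and its zero $r$ have the form

$$F(w)=w-\varepsilon v_0-\sum_i\delta_iZ_i(w)v_i,\qquad r=\varepsilon v_0+\sum_i\delta_iv_i, \tag{7}$$

where the $v_i$ are orthonormal and the $Z_i$ are real functions with $Z_i(r)=1$.

**Factors and cutoffs.** A point $z$ is *$s$-near* if $\|z-r\|=o(\varepsilon^s)$, and *$s$-far* otherwise.

A *factor of weight $s$* is an affine function $h$ with $h(r)=1$ whose gradient is $O(\varepsilon^{-s})$ and lies in the span of the $v_i$ and the query points. It is also a factor of every larger weight.

Fix a smooth function $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. A *cutoff of scale $s$* is

$$\chi_s(w)=\varphi\big(\|w-r\|^2/(c\varepsilon^s)^2\big).$$

It is centered at the zero that is current when it is introduced. We take the constant $c>0$ so small that $\chi_s$ vanishes around every $s$-far query point announced so far. It equals $1$ around every $s$-near point. Whenever we write $\chi_s$, we mean a cutoff chosen at that stage.

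**Witnesses.** We use finite sums of terms $c\,h_1\cdots h_l$ and $c\,h_1\cdots h_l\chi_s$, where $c=O(1)$ and $h_i$ has weight $s_i$. For $m=0,1,2$, the *$m$-costs* of these terms are, respectively,

$$\sum_i s_i\qquad\text{and}\qquad(4-m)s+\sum_i\max\{s_i-s,0\}.$$

The cost of a sum is the largest cost of a term. All costs stated below are upper bounds. By Leibniz's rule, a function of $0$-cost $t$ has derivatives of orders $0,\dots,4$ that are $O(\varepsilon^{-t})$ on $\Omega$.

A function $f$ is *$m$-null* for a set of queries if $f^{(j-m)}(z)=0$ for each query $(z,j)$ in the set with $j\ge m$. An *$m$-witness* is a sum as above that is $m$-null for all queries so far and satisfies $f(r)=1$. Its cost is its $m$-cost. We omit normalizations. Thus it suffices that $f(r)\not\to0$, after division by the largest coefficient if the coefficients are unbounded.

We shall use three immediate facts.

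- If all weights and scales in $f$ are at most $s$, then $f(z)-f(r)\to0$ at $s$-near points.
- If all queries of order $m$ are at $s$-far points, then $\chi_s$ is an $m$-witness of cost $(4-m)s$.
- If a factor $h$ vanishes at the points of some queries and $f$ is $(m+1)$-null for them, then $hf$ is $m$-null for them. If the weight of $h$ is at least every scale in $f$, the $m$-cost of $hf$ is that weight plus the $(m+1)$-cost of $f$.

**Playing a witness.** Suppose that a new query has been announced. Let $Z$ be a $0$-witness of cost $t$ for the earlier queries, where $t$ is at least every scale used so far. Choose a unit vector $v$ orthogonal to all $v_i$ and all query points, including the new one. To *play $Z$ with exponent $t$* is to subtract $c\varepsilon^tZv$ from $F$ and then answer the query.

Earlier answers are unchanged. We take the constant $c>0$ so small that $r+c\varepsilon^tv$ stays in the inner half of each ball on which a cutoff equals $1$. Factors are constant in the direction $v$. Hence $r+c\varepsilon^tv$ is the new zero, and all our functions keep their values at the zero. We also choose these constants so that the sum in (7) and its first four derivatives have norms at most $\frac12$.

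The *new coordinate* $\langle w,v\rangle/(c\varepsilon^t)$ is a factor of weight $t$ that vanishes at every query point so far.

**States.** Let $E,K,a,b$ be independent of $\varepsilon$, with

$$0<a,b\le E,\qquad a\le K\le\min\{3a,E+b\}. \tag{8}$$

The construction is in the *state* $(E,K,a,b)$ if all scales used so far are at most $E$ and there are

- a $0$-witness $Z$ of cost $E$,
- a $1$-witness $G$ of cost $K$ whose weights and scales are at most $a$,
- a $2$-witness $Q$ of cost $b$ without cutoffs.

All $F'$-points are then $a$-far, and all $F''$-points are $b$-far. Informally, $\varepsilon^E$, $\varepsilon^K$ and $\varepsilon^b$ are the remaining uncertainties in $r$, $F'(r)$ and $F''(r)$.

We use two kinds of state.

- In a *plain* state, either $a+b\le E$ or $Q$ vanishes at all query points.
- In a *fresh* state, $b\le a$, $K=a+b$, and $G=AQ$ for a factor $A$ of weight $a$ that vanishes at all query points. Moreover, all $F$-points are $\frac14(E+2a)$-far. We write this state as $[E,a,b]$.

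Put $R=3a$ in a plain state and $R=\max\{2a,K+b\}$ in a fresh state. Define

$$\begin{gathered}
e=E+K,\qquad S=\max\{a,b\},\qquad \bar E=\max\{E,2S\},\qquad N=2E+\bar E,\\
p=E+\max\{E+b,R\},\\
P=\max\big\{E+3a,\ \min\{2E+K+b,\ E+\max\{2E,3b\}\}\big\},\\
N_1=\min\{4E,E+\bar E+e\},\qquad N_2=\min\{4E,\bar E+2e\},\\
\mu=\min\{4E,\max\{3e/2,p\}\}.
\end{gathered} \tag{9}$$

These quantities are nondecreasing and homogeneous in the state. They satisfy

$$K\le R\le3a,\qquad E<e\le2E+b\le p\le P\le N\le4E. \tag{10}$$

A *block* consists of an $F$-query and all derivative queries before the next $F$-query. Lemmas 2–4 show that a block leads from any plain or fresh state to one of the states in Table 1. The last column is used in Lemma 5.

**Table 1 The possible moves. Parentheses denote plain states. Moves 5–7 start only from fresh states**

| Move | Length | New state | Target row |
|---|---|---|---|
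| 1 | 1 | $(e,K,a,b)$ | 4 from row 4; otherwise 3 |
| 2 | 2 | $(P,E+b,E,b)$ | 1 from rows 1–3; otherwise 3 |
| 3 | 2 | $[p,e,b]$ | 8 from rows 2, 4; otherwise 7 |
| 4 | 2 | $(E+R,R,a,e)$ | 4 |
| 5 | 2 | $(P,R,a,E)$ | 2 |
| 6 | 2 | $(P,E+a,E,a)$ | 3 |
| 7 | 2 | $(E+\max\{E+a,R\},3a,a,a)$ | 3 |
| 8 | 3 | $(4E,E+\bar E,E,\bar E)$ | 3 |
| 9 | 3 | $(N,E+\bar E,E,P)$ | 4 |
| 10 | 3 | $[N,P,\bar E]$ | 6 |
| 11 | 3 | $[N,p,e]$ | 8 |
| 12 | 3 | $(N,e+\max\{e,\bar E\},e,p)$ | 5 |
| 13 | 3 | $(N_1,E+\bar E,E,p)$ | 4 |
| 14 | 3 | $[N_1,p,E]$ | 8 |
| 15 | 3 | $(N_2,E+\bar E,E,e)$ | 2 |
| 16 | 3 | $(N_2,e+\bar E,e,E)$ | 3 |
| 17 | 4 | $(4E,2N,N,N)$ | 5 |
| 18 | 4 | $[4E,4E,p]$ | 6 |
| 19 | 4 | $(4E,2\mu,\mu,4E)$ | 5 |
| 20 | $\ge5$ | $(4E,8E,4E,4E)$ | 5 |

The side conditions can be checked once for all moves. By (10), each line satisfies (8), and each fresh line has $b\le a$. The plain states in moves 1, 2, 5–8, 15 and 16 have $a+b\le E$. In the other plain states, the new $Q$ will be the newest coordinate. In the fresh states, the new $A$ will be the newest coordinate. The condition on $F$-points will hold because they are $E$-far for the old value of $E$. It remains to give the other witnesses.

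Let the block begin at the $F$-point $x$, and call the earlier queries *old*. We play $Z$ with exponent $E$ and call the new coordinate $L$. Then $LG$ is a $0$-witness of cost $e$. All $F$-points are $E$-far, so throughout the block $\chi_E$ is a $0$-witness of cost $4E$.

If a derivative query at $z$ follows, we play $LG$ with exponent $e$ and call the new coordinate $M$. Put $\ell=L(z)$, $q=Q(z)$ and, in a fresh state, $\alpha=A(z)$.

**Lemma 2** *A block of length one or two makes one of the moves 1–7. After two queries there is always a $0$-witness of cost $P$. There is one of cost $p$ if $z$ is $S$-near and either $z$ is an $F'$-point with $\ell\not\to\frac12$, or $z$ is an $F''$-point with $\lim\ell\in\{\frac23,1\}$.*

*Proof* For length one, $LG$, $G$ and $Q$ give move 1. For length two, note that $L\chi_a$ has cost $E+3a\le P$. It is a $0$-witness if $z$ is $a$-far or is an $F''$-point.

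(I) *Let $z$ be an $F'$-point.* Then $Q$ remains a $2$-witness. Three cases are immediate.

- If the state is plain and $z$ is $a$-far, then $L\chi_a$ gives move 3.
- If the state is fresh and $z$ is $b$-far, then $LA\chi_b$ gives move 3.
- If the state is fresh, $z$ is $b$-near and $\alpha\not\to1$, then $z$ is $a$-far. The witnesses $L\chi_a$ and $A^2-\alpha A\chi_b$ give move 5.

In the remaining cases $G(z)\to1$. In a plain state put $U=\chi_a$. Put $V=Q^2$ if $Q$ vanishes at all old points, and $V=Q^2\chi_a$ otherwise. In a fresh state put $\tilde A=A/\alpha$ and

$$U=2\tilde A\chi_b-\tilde A^2,\qquad V=\tilde AQ^2+q^2(\tilde A\chi_b-\tilde A^2).$$

The functions $U$ and $V$ are $1$-null for the old queries and have $1$-cost $\max\{E+b,R\}$. Their values and gradients at $z$ are those of $1$ and $Q^2$, respectively. Their values at $r$ tend to $1$. Therefore

$$f=L\,(3\ell q^2U+\ell V-2qLQ)$$

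satisfies $f'(z)=0$ and is $0$-null for all queries. If $q^2\to1$, then $f(r)=(4+o(1))\ell-2q$. If also $\ell q\not\to\frac12$, then $f$ is a witness of cost $p$, and we have move 3. This also proves the last assertion of the lemma for $F'$-points.

Otherwise, define

$$G_1=\begin{cases}LQ-\ell q\,G/G(z),& q^2\to1,\ \ell q\to\frac12,\\ V-q^2G/G(z),& q^2\not\to1.\end{cases}$$

The second case occurs only in a plain state with $z$ both $a$-near and $b$-far. Then $a<b$, and $V$ has $1$-cost $E+b$. In both cases $G_1$ is a $1$-witness of cost $E+b$, and $MG_1$ is a $0$-witness of cost $2E+K+b$.

There is also a $0$-witness of cost $E+\max\{2E,3S\}$. If $z$ is $S$-far, take $L\chi_S$. If $z$ is $S$-near, then $\ell\to\frac12$, and we take $L^3-3\ell^2L\chi_S$. The smaller of the two costs is at most $P$, which gives move 2.

(II) *Let $z$ be an $F''$-point.* In a plain state, $L\chi_a$ and $\chi_a$ give move 4. In a fresh state with $z$ $b$-far, $LA\chi_b$ and $A\chi_b$ give move 4. In both cases the $0$-witness has cost $E+R\le p$.

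Now let the state be fresh and let $z$ be $b$-near, so that $q\to1$. Put

$$G_1=A^2-2\alpha A\chi_b,\quad Q_1=A-\frac\alpha qQ,\quad Q_2=L-\frac\ell qQ.$$

Then $G_1$ is a $1$-witness of cost $R$ unless $\alpha\to\frac12$. The function $Q_1$ is a $2$-witness of cost $a$ unless $\alpha\to1$, and $Q_2$ is one of cost $E$ unless $\ell\to1$. We obtain move 5 unless $\alpha\to\frac12$ or $(\alpha,\ell)\to(1,1)$.

If $\alpha\to\frac12$, put $W=L-(\ell/\alpha)A$. It vanishes at $z$ and at all old points. If $\ell\not\to\frac12$, the witnesses $L\chi_a$, $WQ_1$ and $Q_1$ give move 6.

It remains to treat the limits $(\alpha,\ell)\to(1,1)$ and $(\frac12,\frac12)$, and also $(1,\frac23)$ for the last assertion. Put $s=(E+R)/4$. Then $b\le s\le E$, and the old $F$-points are $s$-far. If $x$ is $s$-far, then $\chi_s$ is a $0$-witness of cost $E+R$.

If $x$ is $s$-near, consider

$$f_1=A^3-3\alpha A^2\chi_b,\qquad f_2=LG_1-\ell A^2\chi_b,\qquad f_3=W^2Q_1,$$

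the last only when $\alpha\to\frac12$. Their $0$-costs are $E+R$, $E+R$ and $2E+a$. Each is $0$-null for all queries except the one at $x$. Hence $f_i-f_i(x)\chi_s$ is $0$-null for all queries.

Let $\xi=\lim A(x)$. If $\xi$ is infinite, $f_1$ yields a witness. If $\xi$ is finite, the limits of $f_i(r)-f_i(x)$ are

$$\begin{array}{lll}
\alpha\to1: & -(\xi-1)(\xi^2-2\xi-2)\quad(i=1), & (\xi^2-1)\lim\ell-1\quad(i=2),\\[2pt]
\alpha\to\frac12: & -(\xi-1)^2(\xi+\frac12)\quad(i=1), & -\xi^2(\xi-\frac12)\quad(i=3).
\end{array}$$

In the first line $\lim\ell\in\{\frac23,1\}$, and in neither line do the two polynomials have a common zero. For $\alpha\to1$ we thus have a $0$-witness of cost $E+R\le p$, which with $G_1$ gives move 4. For $\alpha\to\frac12$, the resulting witness together with $\chi_a$ and $Q_1$ gives move 7. □

**Lemma 3** *A block of length three makes one of the moves 8–16.*

*Proof* Let $z$ and $z'$ be the derivative points. When $z'$ is announced, we play the witness of Lemma 2. The exponent is $p$ if the last assertion of that lemma applies, and $P$ otherwise. Call the new coordinate $\Lambda$. In this proof *near* means $S$-near. Since $p>S$, the play does not change which points are near.

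The old derivative points are far, and $L=M=0$ at $x$ and at all old points. We therefore make the following modifications without further mention.

- In a quadratic in $(L,M)$, we multiply the monomials of degree at most one by $\chi_S$. It becomes $1$-null for the old queries.
- In a cubic without constant term, we multiply the monomials of degree at most two by $\chi_S$. It becomes $0$-null for the old queries and $x$.

If the degree in $M$ is $i$, the respective costs are $E+\bar E+iK$ and $N+iK$.

Suppose that $z$ and $z'$ are near and are not both $F''$-points. If both are $F'$-points, let $y,y'\in\mathbb R^2$ be their images under $(L,M)$. Otherwise, let $y$ be the image of the $F'$-point and $y'$ its reflection in the image of the $F''$-point. Put $g(t)=(t-y_1)(t-y_1')$.

In all other cases, put $g(t)=t-L(w)$ if one of $z,z'$ is a near $F'$-point $w$, and put $g=1$ if not.

In every case $g(L)$ is $1$-null and $\int_0^Lg$ is $0$-null for all queries. Let $g_0\ne0$ be the limit of $g$ divided by its largest coefficient, and let $I=\int_0^1g_0$. If $I\neq0$, we have a $0$-witness of cost $N$. If $g_0(1)\ne0$, we have a $1$-witness of cost $E+\bar E$.

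(I) *$I\ne0$ and $g_0(1)\ne0$.* This gives move 9, and it includes the case of two $F''$-points.

From now on at most one of $z,z'$ is an $F''$-point, and we denote it by $u$. Call the block *central* if $u$ exists, is near, and satisfies $L(u)\to1$. In that case $g_0'(1)=0$. A block that is not central has the following $2$-witness.

- If $u$ does not exist, take $Q$, of cost $E$.
- If $u$ is near, take $L-L(u)Q/Q(u)$, of cost $E$.
- If $u$ is far, take $Q(w)\langle w-u,r-u\rangle/\|r-u\|^2$, of cost $b+S\le\bar E$.

In a central block, $Q_3=M-M(u)Q/Q(u)$ is a $2$-witness of cost $e$ unless $M(u)\to1$.

(II) *$I\neq0$ and $g_0(1)=0$.* If the block is not central, we have move 10. If it is central, $g_0$ is a multiple of $(t-1)^2$. Both points are then near and $L(z)\to1$, so $\Lambda$ has weight $p$.

If $M(u)\not\to1$, then $Q_3$ gives move 11. Otherwise $u=z'$, because $M(z)=0$. Then $M^2-2M(u)M\chi_S$ is a $1$-witness of cost $e+\max\{e,\bar E\}$, and we have move 12.

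(III) *$I=0$, $g_0(1)\ne0$, and the block is not central.* With $\chi_E$ we have move 8.

(IV) *$I=0$, and either the block is central or $g_0(1)=0$.* Up to a constant factor, $g_0$ is $3(t-1)^2-1$ in the first case and $(t-1)(3t-1)$ in the second. The two cases are therefore exclusive, and both points are near. The limit of $L(z)$ is a zero of $g_0$ if $z$ is an $F'$-point, and the critical point of $g_0$ otherwise. Hence $L(z)\not\to0$, and $\Lambda$ has weight $p$.

Define

$$\begin{aligned}
g_{20}&=(L-y_1)(L-y_1'),\qquad g_{02}=(M-y_2)(M-y_2'),\\
g_{11}&=(L-y_1)(M-y_2')+(M-y_2)(L-y_1').
\end{aligned}$$

These quadratics vanish at $y$ and $y'$ and are critical at their midpoint. There are cubics $f_1,f_2$ without constant term such that

$$df_1=g_{11}\,dL+g_{20}\,dM,\qquad df_2=g_{02}\,dL+g_{11}\,dM.$$

The $g_{ij}$ are $1$-null and the $f_i$ are $0$-null for all queries.

Put $Y_i=y_i-\frac12$, $Y_i'=y_i'-\frac12$ and $I_{ij}=\int_0^1g_{ij}(t,t)\,dt$. Then

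$$I_{20}=\tfrac1{12}+Y_1Y_1'\to0,\qquad I_{11}=\tfrac16+Y_1Y_2'+Y_2Y_1',\qquad I_{02}=\tfrac1{12}+Y_2Y_2',$$

and $f_1(r)=I_{11}+I_{20}$, $f_2(r)=I_{02}+I_{11}$.

Since $M(z)=0$, we have $y_2=0$ or $y_2=-y_2'$. Thus $I_{11}$ is affine in $y_2'$, with slope $Y_1$ or $Y_1-Y_1'$. Neither slope tends to zero, and the coefficients of $f_1$ are $O(1+|y_2'|)$. So if $I_{11}\not\to0$, then $f_1$ is a witness of cost $N+K$, even when $y_2'$ is unbounded. The cheaper of $f_1$ and $\chi_E$ gives move 13 in the central case and move 14 in the other.

If $I_{11}\to0$, all coefficients are bounded. In the limit the equations $I_{20}=I_{11}=0$ give, for some real $\theta$,

$$Y_2=(1+\theta)Y_1,\qquad Y_2'=(1-\theta)Y_1',\qquad I_{02}=\theta^2/12.$$

If $\theta=0$, the limits of $y$, $y'$ and their midpoint lie on the diagonal. This contradicts $M(z)=0$ and $L(z)\not\to0$. Hence $\theta\ne0$, and the cheaper of $f_2$ and $\chi_E$ is a witness of cost $N_2$.

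In the central case, $M(u)-L(u)\to\theta(Y_1-Y_1')/2\neq0$. Then $g(L)$ and $Q_3$ give move 15. In the other case, $g_{11}(r)\to\pm\theta/3\ne0$. Then $g_{11}$ is a $1$-witness of cost $e+\bar E$, and we have move 16. □

**Lemma 4** *A block of length at least four makes one of the moves 17–20.*

*Proof* Suppose that the first three queries give one of the moves 9–12. At the fourth query we play the witness of cost $N$. If $\Lambda'$ is the new coordinate, then $\chi_E$, $\Lambda'^2$ and $\Lambda'$ give move 17.

In the other cases, and at every later query, we play $\chi_E$ with exponent $4E$. The same choice of witnesses gives the state $(4E,8E,4E,4E)$. This is move 20, and it is also move 19 if $\mu=4E$.

It remains to consider a fourth and last query, at a point $w$, after one of the moves 8 and 13–16, with $\mu=\max\{3e/2,p\}$. Each of these moves has a $2$-witness of cost $p$. If $w$ is an $F'$-point, this witness remains valid and gives move 18.

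Let $w$ be an $F''$-point. After moves 8, 13, 15 and 16, all $F'$-points are $e$-far, so $\chi_e$ gives move 19. After move 14, let $\tilde Q$ be its $2$-witness of cost $E$. There are three cases.

- If $w$ is $E$-far, then $\Lambda\chi_E$ is a $1$-witness of cost $p+2E\le2p$, giving move 19.
- If $w$ is $E$-near and $\Lambda(w)\to1$, then $\Lambda^2-2\Lambda(w)\Lambda\chi_E$ is a $1$-witness of cost $2p$, giving move 19.
- Otherwise $\Lambda-\Lambda(w)\tilde Q/\tilde Q(w)$ is a $2$-witness of cost $p$, giving move 18. □

The problem has now been reduced to the growth of the explicit maps in Table 1.

**Lemma 5** *Starting from the plain state $(3,2,1,1)$, any sequence of moves of total length $t$ ends in a state with $E\le5\rho^t$.*

*Proof* We show by induction that the state, multiplied by $200\rho^{-t}$, satisfies all bounds in one row of Table 2. The initial state satisfies row 3.

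**Table 2 Invariant upper bounds**

| Row | Kind | $E$ | $K$ | $a$ | $b$ | $E+b$ | $e$ | $p$ | $P$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | plain | 1000 | $1000k$ | 378 | 137 | 1137 | $1000(1+k)$ | 2137 | 2615 |
| 2 | plain | 960 | 700 | 380 | 362 | $1000k\rho^2$ | 1420 | 2205 | $1000\rho^2$ |
| 3 | plain | 960 | 700 | 380 | 362 | $1000k\rho^2$ | 1495 | 2140 | $1000\rho^2$ |
| 4 | plain | 808 | 490 | 233 | 615 | 1370 | 1280 | 2175 | 2495 |
| 5 | plain | 700 | 858 | 429 | 572 | 1200 | 1430 | 1900 | 2290 |
| 6 | fresh | 700 | 888 | 615 | 316 | 950 | 1540 | 1915 | 2522 |
| 7 | fresh | 810 | 760 | 583 | 217 | 950 | 1515 | 1940 | 2505 |
| 8 | fresh | 834 | 846 | 537 | 358 | 1055 | 1540 | 1910 | 2478 |

By monotonicity and homogeneity, it suffices to make the following substitution for each row and each move.

1. Insert the eight bounds of the row into Table 1, computing $R,\bar E,N,N_1,N_2,\mu$ from them. In move 4, use the bound for $p$ in place of $E+R$ if it is smaller.
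2. Divide by $\rho^l$, where $l$ is the length of the move. For move 20 it suffices to take $l=5$.
3. Compute the eight quantities for the resulting vector from (9), and compare them with the target row in Table 1.

The constants are $\rho\approx1.626552$, $\rho^2\approx2.645670$, $\rho^3\approx4.303320$, $\rho^4\approx6.99957$ and $k\rho^2\approx1.262072$.

For example, move 10 sends row 1 to $[3000,2615,1000]/\rho^3$. Its eight quantities are at most

$$697.2,\quad 840.1,\quad 607.7,\quad 232.4,\quad 929.6,\quad 1537.2,\quad 1912.5,\quad 2520.2,$$

so it satisfies row 6. Table 3 records the outcome of all the substitutions. Each entry is the largest value that enters the given target row, rounded upwards.

**Table 3 Largest incoming values. The sign = means equality with Table 2**

| Row | $E$ | $K$ | $a$ | $b$ | $E+b$ | $e$ | $p$ | $P$ |
|---|---|---|---|---|---|---|---|---|
| 1 | = | = | 378.0 | 136.9 | 1136.9 | = | 2136.9 | 2613.9 |
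| 2 | 953.3 | 473.6 | 232.5 | 357.9 | = | 1418.2 | 2199.9 | = |
| 3 | 953.3 | 697.4 | 378.2 | 351.7 | 1230.9 | 1494.5 | 2139.0 | = |
| 4 | 808.0 | 486.5 | 232.5 | 614.8 | 1364.9 | 1272.8 | 2171.5 | 2489.0 |
| 5 | 697.2 | 857.2 | 428.6 | 571.5 | 1193.8 | 1428.7 | 1890.9 | 2285.9 |
| 6 | 697.2 | 876.8 | 614.8 | 315.1 | 929.6 | 1537.2 | 1912.5 | 2520.2 |
| 7 | 808.9 | 756.8 | 582.1 | 216.3 | 945.7 | 1510.8 | 1939.1 | 2504.1 |
| 8 | 833.5 | 844.7 | 536.8 | 357.9 | 1054.6 | 1538.4 | 1906.9 | 2477.3 |

The equalities are exact. Those in row 1 come directly from move 2 applied to rows 2 and 3. The others come from moves 15 and 16 applied to row 1, which give

$$1000\rho^{-3}(3+2k,\,2,\,1,\,1+k)\quad\text{and}\quad1000\rho^{-3}(3+2k,\,2+k,\,1+k,\,1).$$

By (3), both vectors have $P=1000\rho^{-3}(9+5k)=1000\rho^2$. The first has $E+b=1000\rho^{-3}(4+3k)=1000k\rho^2$.

No entry of Table 3 exceeds the corresponding entry of Table 2, so the induction is complete. Every row has $E\le1000$, which proves the lemma. □

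**Lemma 6** *For each $n\geq1$ there is $\varepsilon^*(n)>0$ with the following property. For every method, every unit vector $v_0$ and every $0<\varepsilon\le\varepsilon^*(n)$, there is a smooth map $T:\Omega\to\ell^2$ such that:*

(I) *$T$, $T'$ and $T''$ vanish at $0$, and $\|T^{(j)}\|\le\frac12$ on $\Omega$ for $0\le j\le4$;*

(II) *the operator $w-\varepsilon v_0-T(w)$ has a zero $r$ with $\|r\|\le2\varepsilon$;*

(III) *when the method is applied to this operator, $r$ has distance at least $\varepsilon^{10\rho^n}$ from the span of the first $n$ query points and approximations.*

*Proof* By isometry we may fix $v_0$. If the lemma fails, there are a sequence $\varepsilon\to0$ and corresponding methods for which no such $T$ exists. We apply the construction above to them.

Start with $F(w)=w-\varepsilon v_0$, and include the three queries at the origin among the old ones. With $h=\langle w,v_0\rangle/\varepsilon$, the witnesses $h^3,h^2,h$ give the plain state $(3,2,1,1)$. Insert one more $F$-query at the origin, so that it and the $n$ queries of the method split into blocks. By Lemmas 2–5, the final state has $E\le5\rho^{n+1}<9\rho^n$.

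Play its $0$-witness once more, with a vector $v$ that is also orthogonal to the approximations. The sum in (7) now satisfies (I) and (II). The distance in (III) is at least $\langle r,v\rangle=c\varepsilon^E$. For small $\varepsilon$ this exceeds $\varepsilon^{10\rho^n}$, a contradiction. □

## 4 Optimal efficiency theorem

Fix $0<\kappa\le\frac1{10}$. For a real Banach space $X$, let $\mathcal F_\kappa(X)$ be the class of three times differentiable maps from its open unit ball to $X$ with

$$F'(0)=I,\quad \|F(0)\|\le\kappa,\quad \|F''(x)\|\le\kappa,\quad \|F'''(x)\|\le\kappa,\quad \|F'''(x)-F'''(y)\|\le\kappa\|x-y\|.$$

These maps satisfy (C1)–(C4) at $x_0=0$, with all constants equal to $\kappa$. By the Newton–Kantorovich theorem [1], each has a simple zero $x^*$ with $\|x^*\|\le2\kappa$, and Newton's method converges to it from $0$ at a rate uniform over the class. The zero is unique because $\|F'-I\|\le\kappa$.

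**Theorem 2** *Let $\lambda=6+\sqrt{29}$ and $\rho=\lambda^{1/5}$.*

(I) *Let $F$ act between real Banach spaces and have a Lipschitz third derivative near a simple zero $x^*$. If $x_0$ is close enough to $x^*$ and $B_0=F'(x_0)$, the iterates of (4)–(5) are well defined. They satisfy $\|x_i-x^*\|\le c\,\theta^{\lambda^i}$ for some $c>0$ and $0<\theta<1$.*

(II) *There is a deterministic method using values of $F$, $F'$ and $F''$ such that, for every $X$ and every $F\in\mathcal F_\kappa(X)$, its approximation $\xi_n$ after $n$ evaluations satisfies*

$$\liminf_{n\to\infty}\Big(\log\frac1{\|\xi_n-x^*\|}\Big)^{1/n}\ge\rho.$$

(III) *For every deterministic method using values of $F$, $F'$ and $F''$, there is an operator $F\in\mathcal F_\kappa(\ell^2)$ of class $C^4$ such that*

$$\limsup_{n\to\infty}\Big(\log^+\frac1{\|\xi_n-x^*\|}\Big)^{1/n}\le\rho.$$

*Proof* (I) As $x_0\to x^*$, we have $\varepsilon(x_0,B_0)\to0$. With $c$ as in Lemma 1, put $t_i=c^{1/(\lambda-1)}\varepsilon(x_i,B_i)$. Then $t_{i+1}\le t_i^\lambda$, and the claim follows when $t_0$ is small.

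(II) The constants in Lemma 1 are uniform over the class. A fixed number of Newton steps therefore gives a starting point for (I). Each further step uses five evaluations, and we return the latest iterate.

(III) We apply Lemma 6 in successive stages. Write $\ell^2$ as an orthogonal sum of infinite-dimensional subspaces $H_1,H_2,\dots$, and put $\kappa_j=2^{-j-1}\kappa$. Choose $n_1=1$ and a small $\varepsilon_1\le\varepsilon^*(1)$. Define

$$\beta_j=\varepsilon_j^{10\rho^{n_j}},\qquad \varepsilon_{j+1}=\beta_j^5.$$

Put $n_{j+1}=n_j+1$ if $\varepsilon_{j+1}\le\varepsilon^*(n_j+1)$, and $n_{j+1}=n_j$ otherwise. Then $\varepsilon_j\le\varepsilon^*(n_j)$, $n_j\le j$ and $n_j\to\infty$. Stage $j$ consists of the next $n_j$ queries.

The operator will be

$$F(w)=w-\sum_{j\ge1}\kappa_j^{-1}\big[\varepsilon_j\psi_j(w)u_j+T_j(\kappa_j\Pi_jw)\big]. \tag{11}$$

Suppose that the first $j-1$ terms have been chosen. Let $X_j$ consist of the vectors of $H_j$ orthogonal to all earlier query points. Let $\Pi_j$ be the orthogonal projection onto $X_j$, and let $u_j\in X_j$ be a unit vector. Put $\psi_1=1$ and, for $j>1$,

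$$\psi_j(w)=\varphi\big(4\|\Pi_{j-1}w-r_{j-1}/\kappa_{j-1}\|^2/\beta_{j-1}^2\big),$$

where $r_{j-1}$ is the zero obtained in the preceding stage.

A query at $z$ to the operator (11), truncated after $j$ terms, can be answered from one query of the same order at $\kappa_j\Pi_jz$ to the operator $w-\varepsilon_ju_j-T_j(w)$ on $X_j$. The given method thus induces a method on $X_j$, with approximations $\kappa_j\Pi_j\xi_n$. We take $T_j$ and $r_j$ from Lemma 6 for this method, with $n=n_j$.

By Lemma 6(III), $\psi_{j+1}$ vanishes around the origin and around every query point of stages $1,\dots,j$. The projection $\Pi_{j+1}$ vanishes at these points, and $T_{j+1}$ vanishes at $0$ together with its first two derivatives. Hence later terms of (11) change no earlier answer, and $F'(0)=I$.

By Lemma 6(I), the derivatives of orders $0,\dots,4$ of $\kappa_j^{-1}T_j(\kappa_j\Pi_jw)$ are bounded by $\kappa_j$. For $j>1$, those of $\kappa_j^{-1}\varepsilon_j\psi_j$ are bounded by an absolute constant times $\beta_{j-1}/\kappa_j$. Since $\beta_j\le\varepsilon_1^{10^j}$, these bounds are also at most $\kappa_j$ for all $j$ if $\varepsilon_1$ is small. We also require $\varepsilon_1\le\kappa_1^2$. The series then converges in $C^4$, and $F\in\mathcal F_\kappa(\ell^2)$. Substitution shows that its zero is $x^*=\sum_jr_j/\kappa_j$.

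Let $m_j=n_1+\dots+n_j$. If $m_{j-1}<n\le m_j$, then Lemma 6(III) gives $\|\xi_n-x^*\|\ge\beta_j$. Therefore

$$\log^+\frac1{\|\xi_n-x^*\|}\le50^j\rho^{m_j}\log\frac1{\varepsilon_1}.$$

Since $n_j\to\infty$ and $n_j\le j$, we have $j/n\to0$ and $m_j/n\to1$. Taking $n$th roots proves (III). □

## 5 Examples

The following comparisons are consequences of the theory, not floating-point experiments.

**Example 1** Table 4 compares methods on $\mathcal F_\kappa(\ell^2)$.

**Table 4 Orders and efficiency indices**

| Method | Values of $F,F',F''$ per step | Order | Index |
|---|---|---|---|
| Newton | 1, 1, 0 | 2 | 1.414 |
| Halley, Chebyshev, super-Halley | 1, 1, 1 | 3 | 1.442 |
| King–Werner | 1, 1, 0 | $1+\sqrt2$ | 1.554 |
| Jarratt | 1, 2, 0 | 4 | 1.587 |
| Method (2) | 1, 1, 1 | 4 | 1.587 |
| Method (4)–(5) | 2, 2, 1 | $6+\sqrt{29}$ | 1.627 |

With fifteen evaluations, method (2) has order $4^5=1024$ and uses five second derivatives. Method (4)–(5) has R-order at least $\lambda^3>1475$ and uses three. In Table 1, method (2) corresponds to move 8, and the two halves (4) and (5) correspond to moves 15 and 2.

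**Example 2** The proof of Lemma 6 never needs a vector orthogonal to more than $3n+2$ given vectors. The lemma therefore holds for systems in $\mathbb R^d$ with $d\ge3n+3$. For such systems, no deterministic method can use $n$ evaluations to reduce an initial error of size $\varepsilon$ to $o(\varepsilon^{10\rho^n})$ uniformly over the operators described in that lemma.

## 6 Conclusions

For operators with a Lipschitz third derivative, the best dimension-free efficiency index of deterministic methods using $F$, $F'$ and $F''$ is $(6+\sqrt{29})^{1/5}$. The fourth-order super-Halley method does not attain it. Method (4)–(5) does, and it carries only one point and one linear operator from step to step.

The result is asymptotic and counts evaluations, not arithmetic. We have not proved the upper bound for a fixed finite dimension, for smoother classes of operators, or for methods that evaluate $F'''$ or divided-difference operators.
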